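# A short convergence proof for the alternating extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonettini and Ruggiero proved that their adaptive alternating extragradient method converges for smooth convex–concave functions having a saddle point, provided that the steplengths stay in a compact interval of positive numbers and pass a local test. We give a short, self-contained proof of this theorem. Each iteration is read as a single projected gradient step on a convex gap function. This yields one inequality with a free comparison point, and the rest of the proof consists in choosing that point. The argument needs no upper bound on the steplengths and allows a slightly weaker test. Under that test, the lower bound can also be replaced by the divergence of the sum of the squared steplengths.

## 1. Introduction

Total variation restoration of images corrupted by Poisson noise leads to a nonsmooth convex minimization problem. Dualizing the regularization term turns it into

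$$\min_{x\in X}\max_{y\in Y}F(x,y), \tag{1}$$

where $F$ is smooth and convex–concave and the sets $X$, $Y$ admit inexpensive projections. For problems of this form, Bonettini and Ruggiero [1] proposed the alternating extragradient method (AEM). It descends from the extragradient method of Korpelevich [2], and combines a three-step scheme of Antipin [3] with an adaptive steplength in the manner of Khobotov [4].

The main result of [1], Theorem 1 there, states that the iterates converge to a saddle point, if one exists, when the steplengths lie in a compact interval of positive numbers and pass a local test. Its proof estimates the three projections separately and then recombines the estimates, through formulae (19)–(31) of that paper. The same authors later treated non-Euclidean projections and obtained an $O(1/k)$ rate for the primal–dual gap under local Lipschitz conditions [5]. We have not examined the proofs of [5], and our step-by-step comparisons refer to [1]. Extragradient methods can also be studied in the hybrid proximal extragradient framework [6, 7], which requires maximal monotone operators and their enlargements.

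The purpose of this note is to prove the theorem of [1] without separate primal and dual estimates and without operator theory. The observation behind the proof is that *an iteration of AEM is exactly one projected gradient step on a convex function which vanishes at the intermediate point and is nonpositive at every saddle point*. One projection inequality and two tangent inequalities for this function then give an estimate that contains all the information needed for convergence.

The tools are classical. The gap function is that of Nikaido and Isoda [8]. Flåm and Antipin [9] analyse prediction–correction methods through such functions, and Kallio and Ruszczyński [10] use the gradient of the gap at a perturbed point as a search direction, with a different steplength rule. Our Lemma 3.1 is essentially the Euclidean form of Nemirovski's two-step estimate [11, Lemma 3.1], and the closing argument is the usual Fejér monotonicity argument (see for example [7]). Our contribution is the reduction of AEM to these tools. None of the cited results is assumed.

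Section 2 introduces the gap function. In Section 3 we recall the method, prove the theorem and discuss vanishing steplengths. Section 4 contains some final remarks.

## 2. Saddle points and the gap function

Throughout, $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are nonempty, closed and convex, and $\mathcal D=X\times Y$. The function $F$ is differentiable on $\mathcal D$, convex in $x$ and concave in $y$. Norms are Euclidean, and $P_\Omega$ denotes the projection onto a nonempty closed convex set $\Omega$. Thus $P_{\mathcal D}(x,y)=(P_Xx,P_Yy)$.

A point $v^*=(x^*,y^*)\in\mathcal D$ is a saddle point if $F(x^*,y)\le F(x^*,y^*)\le F(x,y^*)$ for all $(x,y)\in\mathcal D$. Define the gap function on $\mathcal D\times\mathcal D$ by

$$G\big((x,y),(x',y')\big)=F(x,y')-F(x',y).$$

It is continuous, it is convex in its first argument, and $G(u,w)=-G(w,u)$. In particular $G(w,w)=0$. Directly from the definitions,

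$$v^*\text{ is a saddle point}\iff G(u,v^*)\ge0\quad\text{for all }u\in\mathcal D. \tag{2}$$

## 3. The alternating extragradient method

Starting from $(x^{(0)},y^{(0)})\in\mathcal D$, the method computes

$$
\begin{aligned}
\bar y^{(k)}&=P_Y\big(y^{(k)}+\alpha_k\nabla_yF(x^{(k)},y^{(k)})\big),\\
x^{(k+1)}&=P_X\big(x^{(k)}-\alpha_k\nabla_xF(x^{(k)},\bar y^{(k)})\big),\\
y^{(k+1)}&=P_Y\big(y^{(k)}+\alpha_k\nabla_yF(x^{(k+1)},y^{(k)})\big).
\end{aligned}\tag{3}
$$

The steplength $\alpha_k>0$ is tested against the quotients

$$
\begin{aligned}
A_k&=\frac{\|\nabla_xF(x^{(k+1)},\bar y^{(k)})-\nabla_xF(x^{(k)},\bar y^{(k)})\|}{\|x^{(k+1)}-x^{(k)}\|},\\
B_k&=\frac{\|\nabla_yF(x^{(k+1)},y^{(k)})-\nabla_yF(x^{(k)},y^{(k)})\|}{\|x^{(k+1)}-x^{(k)}\|},\\
C_k&=\frac{\|\nabla_yF(x^{(k+1)},y^{(k)})-\nabla_yF(x^{(k+1)},\bar y^{(k)})\|}{\|y^{(k)}-\bar y^{(k)}\|}.
\end{aligned}\tag{4}
$$

When a denominator vanishes, so does its numerator, and we take the quotient to be zero. For a fixed $\epsilon\in(0,1)$, we require

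$$1-2\alpha_kA_k-\alpha_k^2B_k^2\ge\epsilon,\qquad 1-2\alpha_kC_k\ge\epsilon. \tag{5}$$

The test in [1, formula (16)] has $2\alpha_k^2B_k^2$ in place of $\alpha_k^2B_k^2$, so it implies (5). We denote the iterate and the intermediate point by

$$v^{(k)}=(x^{(k)},y^{(k)}),\qquad w^{(k)}=(x^{(k+1)},\bar y^{(k)}).$$

### 3.1. Convergence analysis

The only property of the projection that we take for granted is its defining inequality, $\langle p-P_\Omega p,\,P_\Omega p-u\rangle\ge0$ for $u\in\Omega$.

**Lemma 3.1** *Let $\Omega$ be a nonempty closed convex subset of a Euclidean space and let $P=P_\Omega$. For all points $p,q$ and all $u\in\Omega$,*

$$\|Pp-u\|^2+\|p-Pq\|^2\le\|p-u\|^2+\|p-q\|^2 .$$

*Proof.* Put $r=p-Pp$ and $s=q-Pq$. By expansion and the defining inequality,

$$
\begin{aligned}
\|p-u\|^2-\|Pp-u\|^2&=\|r\|^2+2\langle r,Pp-u\rangle\ \ge\ \|r\|^2,\\
\|p-q\|^2-\|p-Pq\|^2&=\|s\|^2-2\langle s,r\rangle+2\langle s,Pq-Pp\rangle\ \ge\ \|s\|^2-2\langle s,r\rangle .
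\end{aligned}
$$

The two lower bounds add up to $\|r-s\|^2\ge0$. $\square$

The next statement contains Theorem 1 of [1].

**Theorem 1** *Let $F$ be differentiable and convex–concave on $\mathcal D$, with at least one saddle point. Let $\{v^{(k)}\}$ be generated by (3) with steplengths $\alpha_k\ge\alpha_{min}>0$ satisfying (5). Then $\{v^{(k)}\}$ converges to a saddle point of $F$ in $\mathcal D$.*

*Proof.* We first show that, for every $k$ and every $u\in\mathcal D$,

$$\|v^{(k+1)}-u\|^2+\epsilon\|w^{(k)}-v^{(k)}\|^2\le\|v^{(k)}-u\|^2+2\alpha_kG(u,w^{(k)}). \tag{6}$$

Fix $k$ and drop the index, writing $v=(x,y)$, $w=(x^+,\bar y)$ and $v^+=v^{(k+1)}$. The function

$$\varphi=G(\cdot,w),\qquad\text{that is,}\qquad\varphi(\xi,\eta)=F(\xi,\bar y)-F(x^+,\eta),$$

is convex on $\mathcal D$ and vanishes at $w$. Its gradient is $\nabla\varphi(\xi,\eta)=\big(\nabla_xF(\xi,\bar y),-\nabla_yF(x^+,\eta)\big)$. Hence (3) says that $v^+=P_{\mathcal D}p$ and $w=P_{\mathcal D}q$, where

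$$p=v-\alpha\nabla\varphi(v),\qquad q=\big(x-\alpha\nabla_xF(x,\bar y),\ y+\alpha\nabla_yF(x,y)\big).$$

These two points differ only in the second block, and $\|p-q\|=\alpha B\|x^+-x\|$. Lemma 3.1 gives

$$
\begin{aligned}
\|v^+-u\|^2&\le\|p-u\|^2-\|p-w\|^2+\|p-q\|^2\\
&=\|v-u\|^2-\|v-w\|^2+2\alpha\langle\nabla\varphi(v),u-w\rangle+\alpha^2B^2\|x^+-x\|^2 .
\end{aligned}\tag{7}
$$

By convexity, $\langle\nabla\varphi(v),u-v\rangle\le\varphi(u)-\varphi(v)$ and $\langle\nabla\varphi(w),v-w\rangle\le\varphi(v)$. Adding these, and then using (4) with the Cauchy–Schwarz inequality in each block, we get

$$
\begin{aligned}
\langle\nabla\varphi(v),u-w\rangle&\le\varphi(u)+\langle\nabla\varphi(v)-\nabla\varphi(w),v-w\rangle\\
&\le\varphi(u)+A\|x^+-x\|^2+C\|\bar y-y\|^2 .
\end{aligned}\tag{8}
$$

Since $\|v-w\|^2=\|x^+-x\|^2+\|\bar y-y\|^2$, inserting (8) in (7) and applying (5) proves (6).

It remains to choose $u$ in (6).

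(a) Let $u$ be any saddle point. Then $G(u,w^{(k)})=-G(w^{(k)},u)\le0$ by (2). So $\|v^{(k)}-u\|$ is nonincreasing and $\sum_k\|w^{(k)}-v^{(k)}\|^2<\infty$. In particular, $\{v^{(k)}\}$ is bounded.

(b) Let $u=w^{(k)}$. The gap term vanishes, so $\|v^{(k+1)}-w^{(k)}\|\le\|v^{(k)}-w^{(k)}\|\to0$.

(c) Choose a subsequence along which $v^{(k)}\to\hat v\in\mathcal D$. By (b), $w^{(k)}$ and $v^{(k+1)}$ also tend to $\hat v$ along it. For arbitrary $u\in\mathcal D$,

$$G(u,w^{(k)})\ge\frac{\|v^{(k+1)}-u\|^2-\|v^{(k)}-u\|^2}{2\alpha_k}, \tag{9}$$

and the right-hand side tends to zero along the subsequence because $\alpha_k\ge\alpha_{min}$. Thus $G(u,\hat v)\ge0$, and $\hat v$ is a saddle point by (2).

By (a) with $u=\hat v$, the sequence $\|v^{(k)}-\hat v\|$ is nonincreasing. It has a subsequence tending to zero, so $v^{(k)}\to\hat v$. $\square$

In [1], the convergence of the whole sequence is inferred from the vanishing of successive differences. That fact alone does not suffice, and the last paragraph of the proof supplies the monotonicity argument that is needed.

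### 3.2. Vanishing steplengths

The bound $\alpha_k\ge\alpha_{min}$ was used only to control the right-hand side of (9), and less is enough for that purpose.

**Corollary 1** *Theorem 1 remains true if the assumption $\alpha_k\ge\alpha_{min}>0$ is replaced by $\alpha_k>0$ and $\sum_k\alpha_k^2=\infty$, with the other assumptions unchanged.*

*Proof.* Inequality (6) and steps (a) and (b) are unaffected. Put $d_k=\|w^{(k)}-v^{(k)}\|$. Since $\sum_k d_k^2<\infty=\sum_k\alpha_k^2$, we have $\liminf_k d_k/\alpha_k=0$. We can therefore choose the subsequence in (c) so that $d_k/\alpha_k\to0$ along it. By (b), $\|v^{(k+1)}-v^{(k)}\|\le2d_k$. As the iterates are bounded, for fixed $u$ the right-hand side of (9) is $O(d_k/\alpha_k)$, and the proof ends as before. $\square$

The divergence condition cannot be dropped. Take $X=Y=\mathbb R$ and $F(x,y)=xy$, whose only saddle point is the origin. Here $A_k=C_k=0$ and $B_k\le1$, so every $\alpha_k\in(0,1/2]$ satisfies (5) with $\epsilon=1/2$. One iteration reads $\bar y=y+\alpha x$, $x^+=x-\alpha\bar y$, $y^+=(1-\alpha^2)\bar y$. Using $\bar y^2\le(1+\alpha^2)\|v\|^2$, we find

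$$\|v^+\|^2=\|v\|^2-\alpha^2x^2-\alpha^2(1-\alpha^2)\bar y^2\ge(1-2\alpha^2)\|v\|^2 .$$

If $\sum_k\alpha_k^2<\infty$, then $\prod_k(1-2\alpha_k^2)>0$. The iterates then stay away from the origin for every $v^{(0)}\neq0$.

## 4. Conclusions

We have proved the convergence theorem of [1] by regarding each iteration of AEM as a projected gradient step on the convex function $G(\cdot,w^{(k)})$. This viewpoint also explains the evaluation points in (3): the partial gradients at $(x^{(k)},\bar y^{(k)})$ and $(x^{(k+1)},y^{(k)})$ are, up to sign, the two blocks of one gradient. The three projection estimates of [1] are replaced by one application of Lemma 3.1, and its primal and dual convexity estimates by (8). The passage to the limit uses (6) alone, with no appeal to continuity of $\nabla F$, to a convergent subsequence of steplengths or to the fixed-point characterization of saddle points. Since Theorem 1 includes the original statement, it can be substituted for it wherever that statement is used in [1].
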